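# Settling Time of the Improved Dual Neural Network on Random Assignment Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— In simulations with a fixed regularization parameter $q$, the improved dual neural network (IDNN) for the assignment problem settles sooner on larger problems. This paper determines its settling time, up to logarithmic factors and with high probability, when the $n^2$ costs are independent and uniform on $[0,1]$ and $q$ is a preset value below the exactness threshold. From every initial state with entries bounded by $R\le 1/q$, the rounded output is optimal after $R+1/(q\sqrt n)$ time constants. If also $R\ge(\log n)^5/(nq)$, some initial state needs that long. For the smallest such $R$ and the best exact $q$, the worst-start settling time is therefore of order $n^{3/2}$. The discrete-time network then needs order $n^{5/2}$ steps with its published step size, and order $n^{3/2}$ steps with a larger one that we prove safe. The proofs rest on a sharp error bound for the dual of the random assignment problem.**

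***Index Terms*— Assignment problem, average-case analysis, dual neural network, error bound, random trees, settling time.**

## I. Introduction

The assignment problem asks for a cheapest matching between the rows and columns of an $n\times n$ cost matrix. It has long been a test case for analog computation, and several recurrent networks have been designed for it (e.g., [1], [2]).

Among the smallest is the *improved dual neural network* (IDNN) of Hu and Wang [3]. It has $2n$ neurons, a time constant $\tau$, and a regularization parameter $q$. In [3], it is proved to find the optimum when the optimum is unique and $q$ is at most a threshold $q^*$, but no rate is given. Simulations there with random costs show that, for fixed $q$, the continuous-time network settles *sooner* as $n$ grows. We ask what law governs this decrease and how far it can continue.

Existing results do not answer the question. The exactness threshold is characterized in [4], which does not treat dynamics. Hoffman's error bound [5] yields worst-case rates for first-order methods on totally unimodular programs [6], and linear convergence of dual ascent for quadratically regularized transport is proved in [7]. Average-case analyses exist for a different flow on Gaussian linear programs [8] and for approximate solution of random assignment problems by belief propagation [9]. For the IDNN, the standard error bound and the known size of the dual variables [10] give a time of about $\tau/q$, which does not decrease with $n$ (Section V-C).

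In this paper, we gain a factor of $\sqrt n$ and show that no more can be gained. Take uniform random costs, a preset $q<q^*$, and initial states about as large as the equilibria. Then the worst-start settling time is $\tau/(q\sqrt n)$ up to logarithmic factors, with high probability. Since $q^*$ is at most about $n^{-2}$, the decrease within the exact regime ends near $n=q^{-1/2}$.

The main step is an error bound that holds for all dual vectors at once. Its proof uses the shortest-path trees of the optimal assignment. Their combinatorial structure is studied in [11], and the change of variables giving their law is taken from [12] and [13]. Their volume growth is of the kind familiar from uniform random trees [14]. To our knowledge, Theorems 1–4 are new.

## II. Problem Formulation

Let the entries of $\mathbf c=\{c_{ij}\}$ be independent and uniform on $[0,1]$. Almost surely no nontrivial integer combination of them vanishes, and we assume this throughout. Let $\mathbf x^*$ be the optimal permutation matrix. The IDNN has state $\mathbf z=(\mathbf u,\mathbf v)$ and output
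$$x_{ij}=g(u_i+v_j-c_{ij}/q),\qquad g(s)=\min\{1,s_+\},\qquad s_+=\max\{s,0\}.$$
Its two versions are
$$\tau\dot u_i=1-\sum_jx_{ij},\qquad \tau\dot v_j=1-\sum_ix_{ij},\tag{1}$$
$$u_i^+=u_i+\beta\Big(1-\sum_jx_{ij}\Big),\qquad v_j^+=v_j+\beta\Big(1-\sum_ix_{ij}\Big).\tag{2}$$
The step size condition of [3] is $\beta<1/n$, and the basic choice there is $\beta=0.95/n$. The equilibrium output equals $\mathbf x^*$ if and only if
$$q\le q^*=\min_{\mathbf x\ne\mathbf x^*}\frac{\langle\mathbf c,\mathbf x-\mathbf x^*\rangle}{\langle\mathbf x^*,\mathbf x^*-\mathbf x\rangle},\tag{3}$$
where $\mathbf x$ runs over permutation matrices [3], [4, Th. 2.5]. As in [3], the output is read by rounding each entry to 0 or 1.

Put $L=\log n$ and let $n$ be large. We write $A\lesssim B$ if $A\le L^CB$ for an absolute constant $C$. An event has *overwhelming probability* if its failure probability decays faster than every power of $n$.

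The *residual digraph* has the rows and columns as its $2n$ vertices. If $x^*_{ij}=0$, it has an arc from column $j$ to row $i$ of length $nc_{ij}$. If $x^*_{ij}=1$, it has a *matched* arc from $i$ to $j$ of length $-nc_{ij}$. It is strongly connected, its cycles have positive length, and its shortest paths, called *geodesics*, are unique. Transposing $\mathbf c$ reverses all arcs.

Let $d(a,b)$ and $\operatorname{hop}(a,b)$ be the length and the number of arcs of the geodesic from $a$ to $b$. The geodesics from $a$ form a tree $T_a$, drawn with the root on top. The *depth* of a vertex is its number of proper ancestors, and its *height* is the number of generations below it.

A *potential* is a real function $p$ on the vertices. Its *violation* on an arc $e=(w,w')$ of length $\ell_e$ is $\nu_e=(p_{w'}-p_w-\ell_e)_+$. The potentials without violations form the dual optimal set $\mathcal Z$. Let $D(p)$ be the Euclidean distance from $p$ to $\mathcal Z$, and put
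$$\Psi_\eta(p)=\sum_e\min\{\nu_e,\nu_e^2/\eta\},\qquad \gamma_e=(\nu_e-1/n)_+,\qquad\Gamma(p)=\sum_e\gamma_e\le\Psi_{1/n}(p).$$

The set $\mathcal Z$ is convex, is invariant under adding constants, and contains $d(a,\cdot)$ and $-d(\cdot,a)$. Replacing $p$ by its maximum or minimum with a member of $\mathcal Z$ increases no violation. The potential $\hat p_b=\min_a\{p_a+d(a,b)\}$ lies in $\mathcal Z$ and satisfies $\hat p\le p$.

The *slack* of $e=(w,w')$ relative to a root $a$ is $\sigma_e=d(a,w)+\ell_e-d(a,w')\ge0$. It vanishes on $T_a$. For $f=p-d(a,\cdot)$,
$$f_{w'}\le f_w+\sigma_e+\nu_e.\tag{4}$$

*Lemma 1:* If all geodesics have at most $H$ arcs, then $D\le\sqrt{2n}\,\big(\Psi_\eta+\sqrt{H\eta\Psi_\eta}\big)$ for every $\eta>0$.

*Proof:* Each $p_b-\hat p_b$ is at most the total violation along a geodesic. Violations larger than $\eta$ contribute at most $\Psi_\eta$. Apply the Cauchy–Schwarz inequality to the others. ∎

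## III. Geodesic Trees

### A. Expansion

*Definition 1:* A digraph is *well connected* if it has an arc from $S$ to $S'$ whenever its vertices are partitioned into $S,U,S'$ with $S,S'$ nonempty and $|U|\le\frac12\min\{|S|,|S'|\}$.

In such a partition, the larger of $S,S'$ holds at least $2/5$ of the vertices. On at most $2n$ vertices, at most $n^{3s}$ such partitions have $\min\{|S|,|S'|\}=s$.

*Lemma 2:* Let $f$ be a function with median $\kappa$ on a well-connected digraph with $M$ vertices, and let $h>0$. Suppose $f_{w'}\le f_w+h$ on every arc $(w,w')$ that avoids a vertex set $B$. Then $|f-\kappa|\le h(4\log M+2)$ at all but $17|B|$ vertices.

*Proof:* Let $n_t$ count the vertices outside $B$ with $f>\kappa+th$. Suppose $t\ge0$ and $n_{t+1}>8|B|$. Let $S'$ consist of these $n_{t+1}$ vertices, and let $S$ consist of the vertices outside $B$ with $f\le\kappa+th$. Then $|S|\ge M/2-|B|\ge\frac78n_{t+1}$, and no arc goes from $S$ to $S'$. Hence $|B|+n_t-n_{t+1}>\frac7{16}n_{t+1}$, which gives $n_t>\frac{21}{16}n_{t+1}$. Thus $n_t\le8|B|$ for $t=\lceil4\log M\rceil$. The lower tail is symmetric. ∎

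The next lemma is a variant of the expansion argument in [10].

*Lemma 3:* With overwhelming probability, the following hold.

1) The arcs of length at most $L^2$ form a well-connected digraph.
2) Any two values of a member of $\mathcal Z$ differ by at most $L^4$. In particular, $|d|\le L^4$, and matched entries satisfy $nc_{ij}\le L^4$.
3) For every $t\ge L^2$, each row and column has at most $4t$ entries with $nc_{ij}\le t$.

*Proof:* Consider a partition as in Definition 1, with $s=\min\{|S|,|S'|\}$ and no matched arc from $S$ to $S'$. Then $S$ contains at least $(|S|-|U|)/2\ge|S|/4$ columns, and $S'$ contains at least $|S'|/4$ rows. These span at least $sn/20$ entries, of which at most $s$ are matched. A fixed block of this size has at most $s$ entries with $nc_{ij}\le L^2$ with probability at most $e^{-sL^2/100}$. A union bound proves 1). Lemma 2 with $B=\emptyset$ gives 2), and Chernoff's bound at dyadic $t$ gives 3). ∎

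### B. Distribution of the Trees

Fix a row $i_0$, and let $r$ be its matched column. Then $i_0$ is a leaf of $T_r$, and $T_{i_0}$ is obtained by moving this leaf above $r$. Every other row has one parent and one child. Thus $T_r-i_0$ is an unrooted spanning tree $\mathcal T$ on the columns whose edges are subdivided by the other rows. On its vertices, $\phi=d(r,\cdot)$ satisfies
$$nc_{ij}\ge\phi_i-\phi_j,\quad\text{with equality exactly on the tree.}\tag{5}$$

We regard $\phi$ modulo constants. Let $t^*$ solve $\sum_l(t^*-\phi_l)_+=n$, where $l$ runs over columns. Call a column $j$ *good* if $\phi_j\le t^*$, and a row $i\ne i_0$ *good* if $\phi_i\ge t^*$. Let $N$ be the number of good columns, and put $\lambda=L^9$.

*Lemma 4:* The pair $(\mathcal T,\phi)$ is determined by the rows other than $i_0$. Condition on the column values of $\phi$, and suppose they differ by at most $L^4$. Then $N\ge n/(L^4+1)$, and the following hold.

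1) There is a reversible stochastic matrix $P$ with $e^{-\lambda}\le P_{jl}\le\lambda/n$ for all $j,l$, and $P_{jl}\ge1/(\lambda N)$ for good $l$, which generates $\mathcal T$ as follows. Fix any column $o$, let each $j\ne o$ independently choose a parent according to $P_{j\cdot}$, and condition this map to be acyclic.
2) Given also $\mathcal T$, rows are good independently, each with probability at least $1/\lambda$.
3) Given $\mathcal T$, $\phi$, and row $i_0$, the trees $T_r,T_{i_0}$ are determined, and the nontree arcs entering rows other than $i_0$ have independent slacks. For $h\le n$, such an arc has $\Pr(\sigma\le h)\ge h/n$ if both ends are good. It has $\Pr(\sigma\le h)\le2h/n$ if all values of $\phi$ differ by at most $L^4$.

*Proof:* Take any pair satisfying (5). Root it at a column $j$ and match each row to its child. By (5), this is a cheapest assignment omitting $i_0$ and $j$, and its scaled cost is $\phi_j$ plus a constant independent of $j$. This determines the column values of $\phi$, and then (5) determines the rest. Moreover, $r$ and the parent of $i_0$ in $T_r$ give the two smallest values of $nc_{i_0j}+\phi_j$.

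For a fixed tree, the linear map from $\phi$ to the scaled tree entries is unimodular. Given $(\mathcal T,\phi)$, the remaining scaled entries are independent and uniform on $[(\phi_i-\phi_j)_+,n]$. This proves 3).

Integrate out these entries. A row with neighbors $j,j'$ and value $\phi_i=t$ receives the weight
$$\Phi_{jj'}(t)=\prod_{l\ne j,j'}\Big(1-\frac{(t-\phi_l)_+}n\Big),\qquad\max\{\phi_j,\phi_{j'}\}\le t\le n+\min_l\phi_l.$$
Let $W_{jj'}$ be its integral, defined also for $j=j'$. Then $\mathcal T$ has probability proportional to the product of its edge weights, and the row values are independent given $\mathcal T$. So $P_{jl}=W_{jl}/\sum_{l'}W_{jl'}$ generates $\mathcal T$ as stated.

Let $\phi_{\max}$ be the largest column value. Since $t^*\le\phi_{\max}+1$, the bound on $N$ follows. The product defining $\Phi_{jj'}$ satisfies
$$\Phi_{jj'}\ge e^{-3}\ \ (t\le t^*+1),\qquad \Phi_{jj'}\ge e^{-2L^4}\ \ (t\le\phi_{\max}+1),\qquad\Phi_{jj'}\le e^{-(t-\phi_{\max})_+/2}.$$
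Hence $e^{-2L^4}\le W_{jj'}\le L^4+2$, and 2) follows.

Finally, let $j'$ be good. If $j$ is good, then $W_{jj'}\ge e^{-3}$. Otherwise the domain of $\Phi_{jj'}$ contains that of every $\Phi_{jl}$. The first half of the latter domain carries at least half of $W_{jl}$, and all factors there exceed $1/3$, so $W_{jl}\le6W_{jj'}$. In both cases $W_{jl}\le e^3(L^4+2)W_{jj'}$. The bounds on $P$ follow. ∎

### C. Volume Growth

*Lemma 5:* There is a fixed power $\Lambda\ge L$ of $L$ such that, with overwhelming probability, the following hold in every $T_a$ and in every subdivided $\mathcal T$ rooted at any column.

- **(T1)** For $k,m\ge1$, at most $\Lambda k(k+m)$ vertices lie on, or at most $k$ generations below, any downward path with $m$ vertices.
- **(T2)** If $\Lambda\le k\le\sqrt n$ and $w$ has height at least $k$, then at least $k^2/\Lambda$ good columns lie fewer than $k$ generations below $w$.
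- **(T3)** Every downward path with $k\ge\Lambda$ vertices contains at least $k/\Lambda$ good rows.

*Proof:* By Lemma 3 we may work under the conditioning of Lemma 4. Property (T3) follows from part 2) of that lemma and Chernoff's bound.

For the other two properties, it suffices to treat the unsubdivided tree with an arbitrary fixed root $o$, allowing $2k$ generations in (T2). Subdividing and restoring $i_0$ only change $\Lambda$; for (T2), use the unsubdivided statement with $\lfloor k/5\rfloor$.

Let $\pi$ be the stationary law of $P$, and let $\mu_2,\dots,\mu_n$ be its nontrivial eigenvalues. By the matrix-tree theorem, the random map is acyclic with probability $\pi_o\prod_i(1-\mu_i)$. Lemma 4 gives $\pi_o\ge e^{-\lambda}$, $\mu_i\le1-1/\lambda$, and $\operatorname{tr}P,\operatorname{tr}P^2\le\lambda$. Since $\log(1-\mu_i)\ge-\mu_i-\lambda\mu_i^2$, this probability is at least $e^{-2\lambda^2}$. It is therefore enough to show that the unconditioned map is acyclic and fails (T1) or (T2) with probability at most $n^{O(1)}e^{-\lambda^3}$.

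*(T1).* Reveal the first $m$ vertices on the orbit of a fixed column. Let $X$ count the columns whose orbits meet them within $k$ steps. To bound $\mathbb EX^t$, follow the orbits of $t$ independent uniform columns in turn, each for at most $k$ steps. To be counted, an orbit must meet the previously visited set, which has at most $m+t(k+1)$ vertices. It uses fresh choices until it does so, closes a cycle, or reaches $o$. Hence
$$\mathbb EX^t\le\big[\lambda(k+1)(m+t(k+1))\big]^t.$$
Apply Markov's inequality with $t=\lceil\lambda^3\rceil$.

*(T2).* Generate the map by declaring each $j\ne o$ *free* with probability $1/\lambda$. A free column chooses a uniform good parent, and the other columns use the remainder of $P$. Call the components formed by the nonfree choices *clusters*.

A given orbit starts with $\lceil\lambda^4\rceil$ distinct nonfree columns other than $o$ with probability at most $e^{-\lambda^3}$. By (T1), we may thus condition on the clusters and assume that each is a tree of size at most $\Lambda_1\lesssim1$, whose top is free or is $o$. The *weight* of a cluster is its number of good columns.

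Fix a column $j$ and $4\Lambda_1^2\lambda^4\le k\le\sqrt n$. Reveal the first $m=\lfloor k/\Lambda_1\rfloor-1$ free choices on the orbit of $j$. If the map is acyclic and $j$ has a $k$th ancestor $w$, these choices lead to $m$ distinct clusters whose tops lie between $j$ and $w$. Call these clusters generation 0. Generation $t+1$ consists of the new clusters, other than those of $j$ and $o$, whose tops choose a parent in generation $t$.

Let $X_t$ be the weight of generation $t$, so that $m\le X_0\le k$. Put $N_t=N-\sum_{s<t}X_s$. Given the past, each remaining cluster joins generation $t+1$ independently with probability $X_t/N_t$. So $X_{t+1}$ is a sum of independent terms bounded by $\Lambda_1$, with variance at most $\Lambda_1X_t$ and
$$X_t\Big(1-\frac{X_t+2\Lambda_1}{N_t}\Big)\le\mathbb E[X_{t+1}\mid\text{past}]\le X_t.$$

Run $t_1=\lfloor m/(\Lambda_1\lambda^4)\rfloor$ generations, stopping if $X_t\notin[X_0/2,2X_0]$. Until then $N_t\ge N/2$, and the total drift is at most $16t_1X_0^2/N\le X_0/4$.

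Freedman's inequality [15] says that a martingale with increments bounded by $b$ and total conditional variance at most $V$ ever deviates by $x$ with probability at most $2\exp(-x^2/(2V+2bx/3))$. Apply it cluster by cluster, with $b=\Lambda_1$, $V=2\Lambda_1X_0t_1$, and $x=X_0/4$. The process stops early with probability at most $2e^{-\lambda^4/70}$. Otherwise, generations $0,\dots,t_1-1$ contain at least $t_1m/2\gtrsim k^2$ good columns, all within $k+\Lambda_1t_1\le2k$ generations below $w$. ∎

By (T1), at most $2\Lambda k^2$ vertices lie within $k$ generations below any vertex. Applying (T2) at vertices spaced $\lfloor\sqrt n\rfloor$ apart on a geodesic gives $\operatorname{hop}(a,b)\lesssim\sqrt n$. So $\varepsilon_{ab}=1/(1+\operatorname{hop}(a,b))$ satisfies
$$\varepsilon_{ab}\gtrsim n^{-1/2},\qquad\sum_b\varepsilon_{ab}^2\lesssim1,\qquad\frac1n\sum_b\varepsilon_{ab}\lesssim n^{-1/2}.\tag{6}$$

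### D. Hubs

Put $k_{\max}=\sqrt{n/(16\Lambda)}$. By (T1), every root has height at least $k_{\max}$.

*Definition 2:* A *scale* is a power of two in $[\Lambda,k_{\max}]$. For a scale $k$, a *$k$-hub* is a vertex of height at least $k$ whose depth is a positive multiple of $k$. Its *crown* consists of itself and its descendants fewer than $k$ generations below. Its *stem* consists of itself and its $k-1$ nearest ancestors.

The crowns of the $k$-hubs are disjoint. Every vertex of depth at least $2k$ lies at most $2k$ generations below a $k$-hub. So (T1) and (T2) bound the number $M_k$ of $k$-hubs:
$$\frac n{8\Lambda k^2}\le M_k\le\frac{\Lambda n}{k^2}.\tag{7}$$
A vertex lies in at most $8\Lambda^2$ stems, because the corresponding crowns all lie within $2k$ generations below it.

In the *hub digraph*, draw $w\to w'$ if an arc of slack at most $\Lambda^7/k$ leads from the crown of $w$ to the stem of $w'$.

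*Lemma 6:* With overwhelming probability, the hub digraph is well connected for every root $a$ and scale $k$. In that case, for every potential $p$, the function $f=p-d(a,\cdot)$ and its median $\kappa_k$ over the $k$-hubs satisfy $|f-\kappa_k|\lesssim1/k$ at all but $\lesssim k\Gamma(p)$ of the $k$-hubs.

*Proof:* Condition as in part 3) of Lemma 4, and assume (T1)–(T3). Take a partition of the hubs with $s=\min\{|S|,|S'|\}$. The crowns of $S$ contain at least $|S|k^2/\Lambda$ good columns. The stems of $S'$ contain at least $|S'|k/(8\Lambda^3)$ good rows, each with only two tree neighbors. By (7), at least $snk/(320\Lambda^5)$ nontree arcs join these columns to these rows. All of them have slack above $\Lambda^7/k$ with probability at most $e^{-s\Lambda^2/320}$. A union bound proves the first assertion.

Let $B$ be the set of hubs for which the arcs with head in the crown or stem have total $\gamma_e$ above $1/k$. Then $|B|\lesssim k\Gamma$. For $w\to w'$ with $w,w'\notin B$, sum (4) down the crown, across the connecting arc, and down the stem. This gives
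$$f_{w'}\le f_w+(\Lambda^7+2)/k+2k/n.$$
Now apply Lemma 2. ∎

Call $\mathbf c$ *regular* if the conclusions of Lemmas 3, 5, and 6 hold for both $\mathbf c$ and its transpose. This event has overwhelming probability.

## IV. A Sharp Error Bound

### A. Additivity of Distances

With all means taken over the $2n$ vertices, define
$$\overline p_b=\operatorname*{mean}_a d(a,b),\qquad\underline p_a=\operatorname*{mean}_{w,b}d(w,b)-\operatorname*{mean}_bd(a,b).$$
Both potentials lie in $\mathcal Z$, and $\underline p\le\overline p$ by the triangle inequality.

The local limit theory of [16] suggests that $d(a,b)$ splits into two terms for typical pairs. The following theorem gives a rate for all pairs.

*Theorem 1:* If $\mathbf c$ is regular, then $E_{ab}=d(a,b)-\overline p_b+\underline p_a$ satisfies $|E_{ab}|\lesssim\varepsilon_{ab}$ for all $a,b$.

*Proof:* We first show that if $w$ has height at least $m$ in $T_a$, then for every $b'$,
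$$0\le\delta(w,b'):=d(a,w)+d(w,b')-d(a,b')\lesssim\frac1{1+m}+\varepsilon_{ab'}.\tag{8}$$
Let $k$ be the largest scale with $2k\le\min\{m,\operatorname{hop}(a,b')\}$. If there is none, (8) follows from $|d|\le L^4$. Otherwise $k\gtrsim\min\{m,\operatorname{hop}(a,b')\}$, some $k$-hub descends from $w$, and some $k$-hub is an ancestor of $b'$. The function $f=d(w,\cdot)-d(a,\cdot)$ does not increase down $T_a$. By Lemma 6 with $\Gamma=0$, its values at the two hubs differ by $\lesssim1/k$. Since $\delta(w,b')=f_{b'}-f_w$, (8) follows.

Now let $w$ be a middle vertex of the geodesic from $a$ to $b$. Average (8) over $b'$ and use (6). Then do the same in the reversed digraph. We obtain
$$0\le d(a,w)+\underline p_a-\underline p_w\lesssim\varepsilon_{ab},\qquad0\le d(w,b)+\overline p_w-\overline p_b\lesssim\varepsilon_{ab}.$$
Adding these gives $|E_{ab}+\overline p_w-\underline p_w|\lesssim\varepsilon_{ab}$.

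Let $w'$ be a middle vertex of the geodesic from $a$ to another target $b'$. Since $\overline p,\underline p\in\mathcal Z$, the values of $\overline p-\underline p$ at $w$ and $w'$ differ by at most
$$d(w,w')+d(w',w)=\delta(w,w')+\delta(w',w)\lesssim\varepsilon_{ab}+\varepsilon_{ab'}.$$
Hence $|E_{ab}-E_{ab'}|\lesssim\varepsilon_{ab}+\varepsilon_{ab'}$. The mean of $E_{ab'}$ over $b'$ is zero, so averaging completes the proof. ∎

### B. The Error Bound

*Theorem 2:* If $\mathbf c$ is regular, then every potential $p$ satisfies
$$D(p)^2\lesssim\big(\sqrt n+\|p\|_\infty\big)\,\Psi_{1/n}(p).$$

*Proof:* Put $K=1+\sqrt n\,\Gamma$. In Steps 1–3 we assume $\|p\|_\infty\le3L^4$ and show that $D^2\lesssim K$.

Let $\gamma_m(w)$ be the largest sum of $\gamma_e$ along a geodesic with at most $m$ arcs that starts or ends at $w$. By (T1) in both directions, each arc can contribute for at most $4\Lambda m^2$ vertices $w$. Thus
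$$\#\{w:\gamma_m(w)>1/k\}\le4\Lambda km^2\Gamma.\tag{9}$$

Let $k_0$ be the largest scale with $k_0^2\le n/(L^{C_1}K)$, where $C_1$ is a large constant. If there is none, then $K\gtrsim n$ and the claim is trivial.

Call a function $\xi$ *negligible* if $\sum_w(\xi_w)_+^2\lesssim K$. Since $n/k_0^2\lesssim K$, dyadic summation gives the following test. A function $\xi\lesssim1$ is negligible if, for every scale $k\le k_0$, we have $\xi\lesssim1/k$ outside a set of $\lesssim k^2K$ vertices. Note that $1+k\Gamma\le K$ at every scale.

*Step 1 (upper envelope).* Fix $a$ and put $f=p-d(a,\cdot)$. Every $2k$-hub is a $k$-hub. If $2k\le k_0$ and $C_1$ is large, (7) shows that some $2k$-hub is exceptional in Lemma 6 at neither scale. Hence $|\kappa_k-\kappa_{2k}|\lesssim1/k$. With $\kappa(a)=\kappa_{k_0}$, it follows for every scale $k\le k_0$ that
$$|f-\kappa(a)|\lesssim1/k\quad\text{at all but }\lesssim k\Gamma\text{ of the }k\text{-hubs of }T_a.\tag{10}$$
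The constants in (10) do not depend on $C_1$.

If $b$ lies at most $2k$ generations below a hub $w$, then $f_b\le f_w+\gamma_{2k}(b)+2k/n$. Discard the vertices of depth less than $2k$, those within $2k$ generations below an exceptional hub, and those with $\gamma_{2k}(b)>1/k$. By (T1) and (9), we discard $\lesssim k^2+k^3\Gamma\le k^2K$ vertices. So $f-\kappa(a)$ is negligible.

Theorem 1 and (6) give $\sum_bE_{ab}^2\lesssim1$. Choosing $a$ to attain $\kappa=\min_a\{\kappa(a)-\underline p_a\}$, we conclude that $p-\kappa-\overline p$ is negligible.

*Step 2 (lower envelope).* Fix a scale $k\le k_0$ and put $m=\lceil L^{C_2}k\sqrt{1+k\Gamma}\rceil$. We choose $C_2$ large and then $C_1$ larger, so that $m\le k_{\max}$.

By (T2), each $T_a$ has at least $m^2/\Lambda$ vertices of depth less than $m$. By (T1), it therefore has at least $m^2/(8\Lambda^2k^2)-1$ $k$-hubs of depth less than $m$. One of these, say $w$, is not exceptional in (10). Since $f_w\le p_a+\gamma_m(a)+m/n$, we have $\kappa(a)-p_a\lesssim1/k$ unless $\gamma_m(a)>1/k$. By (9), the number of such $a$ is
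$$\lesssim k^2(k\Gamma+k^2\Gamma^2)\le2k^2K,$$
because $k^2\Gamma^2\le n\Gamma^2/K\le K$. As $\underline p_a+\kappa\le\kappa(a)$, the function $\underline p+\kappa-p$ is negligible.

*Step 3 (between the envelopes).* Let $p'$ be $p-\kappa$ truncated to $[\underline p,\overline p]$. Steps 1 and 2 give $\|p-\kappa-p'\|_2^2\lesssim K$, and no violation has increased. For each $b$ there is an $a$ with
$$0\le p'_b-\widehat{p'}_b=p'_b-p'_a-d(a,b).$$
If $\operatorname{hop}(a,b)>k$, this quantity is at most $-E_{ab}\lesssim1/k$. Otherwise it is at most $\gamma_k(b)+k/n$. By (9), $p'-\widehat{p'}$ is negligible. Hence $D(p)^2\lesssim K$.

*Step 4 (large potentials).* Let $p$ be arbitrary, with median $\kappa'$. For $h\ge L^2$, apply Lemma 2 with increment $3h$ to the arcs of length at most $L^2$. Take for $B$ the heads of the arcs with $\gamma_e>h$, so that $|B|\le\Gamma/h$. This gives
$$\#\{w:|p_w-\kappa'|>t\}\lesssim\Gamma/t\qquad(t\ge L^4).$$
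Truncating $p-\kappa'$ to $[\overline p-2L^4,\overline p+2L^4]$ therefore moves it by a squared distance $\lesssim\|p\|_\infty\Gamma$. Steps 1–3 apply to the result, so
$$D^2\lesssim1+(\sqrt n+\|p\|_\infty)\Gamma.$$

This proves the theorem when $\Psi_{1/n}\ge n^{-1/2}$. Otherwise, Lemma 1 with $H\lesssim\sqrt n$ gives $D^2\lesssim n\Psi_{1/n}^2+\sqrt n\,\Psi_{1/n}\le2\sqrt n\,\Psi_{1/n}$. ∎

### C. Sharpness

We now construct a potential that violates one arc but cannot be repaired without moving many vertices. Let $\omega$ be a sufficiently large fixed integer power of $\lceil L\rceil$. In this subsection, implied constants do not depend on $\omega$.

Put $h=\omega/\sqrt n$, and let $k_*$ be the largest power of two not exceeding $\sqrt n/\omega^4$. Call a walk from $a$ to $b$ *nearly optimal* if its length is less than $d(a,b)+h$.

*Lemma 7:* Fix a row $a$ and an integer $1\le k\le8k_*$. Except with probability $\lesssim1/\omega$, there are a path $Q(a,k)$ of $k$ arcs starting at $a$ and a set $Y(a,k)$ of at most $\omega^3k^2$ vertices with the following property. Every nearly optimal walk from $a$ to a vertex outside $Y(a,k)$ contains $Q(a,k)$.

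*Proof:* Use Lemma 4 with $i_0=a$, and put $m=\omega k$. In a rooted tree, call a vertex *tall* if its height is at least $m$. Choose a scale in $(m/4,m/2]$. Every tall vertex except the root lies in a stem at that scale. So the tall vertices are covered by $\lesssim n/m^2$ downward paths with at most $m$ vertices each, and they number $\lesssim n/m$.

First root the subdivided $\mathcal T$ at column 1. By (T1), the set $X$ of vertices at most $k$ generations below a tall vertex has size $\lesssim n/\omega$. This set does not depend on row $a$. The column $r$ matched to $a$ has $nc_{ar}\le L^4$ with overwhelming probability, so $\Pr(r\in X)\lesssim1/\omega$.

Suppose $T_a$ has two tall vertices at the same depth, at most $k$. Their nearest common ancestor starts two edge-disjoint paths with at least $m$ edges each. One of these runs downward when the root is column 1, so that ancestor is tall for this rooting. It is within tree distance $k$ of $r$, and ancestors of tall vertices are tall. Thus $r\in X$.

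We may therefore assume that the tall vertices of $T_a$ of depth at most $k$ form a single path $Q$. Let $Y_0$ be the complement of the subtree rooted at the last vertex of $Q$. All its vertices have depth at most $k+m$, so $|Y_0|\lesssim m^2$.

Call a nontree arc *light* if its slack is less than $h$ and its head is not $a$. Given $\mathcal T$, $\phi$, and row $a$, arcs are light independently with probability at most $2h/n$. Grow a set $Y$ from $Y_0$ by examining each of its vertices once. Whenever a light arc leads to a nontall vertex, add that vertex's whole subtree.

The subtrees of the nontall vertices have total size at most $2nm$. Each examination thus adds at most $4hm\le1/2$ vertices in expectation, so $\mathbb E|Y|\le2|Y_0|$. Consequently $\Pr(|Y|>\omega^3k^2)\lesssim1/\omega$. The expected number of light arcs from $Y$ to tall vertices is $\lesssim m^2(h/n)(n/m)=hm\le8/\omega^2$. Assume that there is no such arc.

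After its last visit to $a$, a nearly optimal walk uses only tree arcs and light arcs. If it does not then follow all of $Q$, it either ends in $Y_0$ or enters a nontall vertex whose subtree lies in $Y$. Every later tree arc or light arc leads to another such vertex. So the walk ends in $Y$. ∎

*Theorem 3:* With probability $1-o(1)$, there are a potential $p^0$ with $\|p^0\|_\infty\le L^5$ that violates only one arc, by at most $h$, and $J\ge n/(8\Lambda\omega^8)$ disjoint pairs $(a,b)$ with
$$p^0_b-p^0_a-d(a,b)\ge h.$$

*Proof:* By Markov's inequality, with probability $1-o(1)$ the instance is regular and at least $3n/4$ rows satisfy Lemma 7 for all powers of two $k\le8k_*$. For each such row, $\bigcup_kY(a,k)$ has $o(n)$ vertices. Hence some vertex $o$ lies outside this union for a set $\mathcal A$ of at least $n/2$ of these rows.

Work in the tree of geodesics *into* $o$. Every $a\in\mathcal A$ has depth at least $8k_*$ there, and $Q(a,k)$ leads from $a$ to its $k$th ancestor.

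Put $a^{(1)}=a$. Let $a^{(2k)}$ be the nearest ancestor of $a^{(k)}$ that is at least $2k$ generations above it and has depth divisible by $2k$. For $k\le k_*$, the vertex $a^{(k)}$ is fewer than $4k$ generations above $a$, and it is a $k$-hub whenever $k$ is a scale. By (7), some hub $w_*$ equals $a^{(k_*)}$ for all $a$ in a set $S'\subset\mathcal A$ of size $J\ge k_*^2/(2\Lambda)$.

For each power of two $k\le k_*$, there are $\lesssim k_*^2/k^2$ distinct vertices $a^{(k)}$ with $a\in S'$. For $k\ge\Lambda$, this holds because their crowns are disjoint and lie within $5k_*$ generations below $w_*$. For smaller $k$, it follows from (T1).

For each $k$ and each such vertex $w$, choose $a_w\in S'$ with $a_w^{(k)}=w$, and discard $Y(a_w,8k)$. Discard $S'$ too. This removes $\lesssim\omega^3k_*^2\le n/\omega^5$ vertices, so the remaining set $S$ has at least $n$ vertices.

Let $e$ be the arc from $w_*$ to its parent. We claim that every nearly optimal walk from $a\in S'$ to $b\in S$ uses $e$. Suppose it visits $w=a^{(k)}$, as it does for $k=1$. Its part after $w$ is nearly optimal. The geodesic from $a_w$ to $b$ passes through $w$, so prefixing this part with the geodesic from $a_w$ to $w$ gives another nearly optimal walk. That walk contains $Q(a_w,8k)$, whose arcs beyond $w$ must belong to the original walk. If $k<k_*$, these arcs reach $a_w^{(2k)}=a^{(2k)}$. If $k=k_*$, they include $e$. The claim follows by induction.

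Let $d^+$ denote distances after $e$ is lengthened by $h$. By the claim,
$$d^+(a,b)=d(a,b)+h=d(a,w_*)+d(w_*,b)+h\qquad(a\in S',\ b\in S).$$
Define $p^0_w=\min_{a\in S'}\{d^+(a,w)-d(a,w_*)\}$. This potential violates only $e$, by at most $h$, and $\|p^0\|_\infty\le2L^4+h$. Moreover, $p^0_a\le-d(a,w_*)$ on $S'$ and $p^0_b=d(w_*,b)+h$ on $S$. Any matching of $S'$ into $S$ gives the required pairs. ∎

In particular, $D(p^0)^2\ge Jh^2/2$ while $\Psi_{1/n}(p^0)\le h$. So the factor $\sqrt n$ in Theorem 2 is optimal up to logarithms.

## V. Convergence Results

### A. Preliminaries

Because of the saturation, the equilibria of the IDNN are governed by the shifted matrix $\mathbf c'=\mathbf c+q\mathbf x^*$.

*Lemma 8:* If $\mathbf c$ is regular, then $q^*\lesssim n^{-2}$. For a deterministic $q\in(0,1)$ and a measurable set $\mathcal B\subset[0,1]^{n\times n}$,
$$\Pr(q<q^*,\ \mathbf c'\in\mathcal B)\le\Pr(\mathbf c\in\mathcal B),\qquad\Pr(q<q^*)\ge(1-q)^{n^2}.$$

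*Proof:* Take a geodesic with $3k$ arcs, where $k=\lfloor k_{\max}/3\rfloor$. Let $w,w'$ be its vertices at depths $k$ and $2k$. By (8), the shortest round trip through $w$ and $w'$ has length $\lesssim1/k$. It uses at least $k/2$ matched arcs. By (3), every cycle, and hence every closed walk, has length at least $nq^*$ per matched arc. So $nq^*\lesssim1/k^2\lesssim1/n$.

If $q<q^*$, then (3) shows that $\mathbf x^*$ is the unique optimum for $\mathbf c'$. On this event, $\mathbf c\mapsto\mathbf c'$ is therefore an injective piecewise translation, and it preserves volume. Its image contains almost every point of $[q,1]^{n\times n}$, as one sees by subtracting $q$ from the optimal entries of such a point. Both probability bounds follow. ∎

Suppose $q<q^*$. Put $\eta=nq$, $p_i=\eta u_i$ for rows, and $p_j=-\eta v_j$ for columns. From now on, arcs and violations refer to $\mathbf c'$. Since $1-g(s)=g(1-s)$, the arc $e$ belonging to the entry $(i,j)$ satisfies
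$$y_e:=|x_{ij}-x^*_{ij}|=\min\{1,\nu_e/\eta\}.$$

Let $(\mathbf By)_w$ be the sum of $y_e$ over the arcs leaving $w$ minus the sum over the arcs entering $w$. In the scaled time $s=\eta t/\tau$, the networks become
$$\frac{dp}{ds}=\mathbf By,\qquad p^+=p+\beta\eta\,\mathbf By.\tag{11}$$
We count one discrete step as $\beta\eta$ units of scaled time.

### B. Main Results

*Theorem 4:* There is an absolute constant $C$ with the following property. Let $q\in(0,1)$, $0\le R\le1/q$, and $\beta$ depend only on $n$, with
$$0<\beta\le0.95/\Delta,\qquad\Delta=\min\{n,\ 8nqR+17L^4\}.$$
Put $\theta=R+1/(q\sqrt n)$. Outside an event of probability $o(1)$, if $q<q^*$, then the following hold.

1) From every state with $\|\mathbf z(0)\|_\infty\le R$, the rounded output of (1) equals $\mathbf x^*$ for all $t\ge L^C\tau\theta$. The same holds for (2) from step $L^C\theta/\beta$ onward.
2) If $R\ge L^5/(nq)$, there is a state with $\|\mathbf z(0)\|_\infty\le R$ from which the rounded output of (1) differs from $\mathbf x^*$ for all $t\le L^{-C}\tau\theta$. The same holds for (2) up to step $L^{-C}\theta/\beta$.

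*Proof:* We may assume that $\mathbf c$ is regular. Then $q<q^*$ implies $\eta\lesssim1/n$, and $\mathbf c'\in[0,1]^{n\times n}$ by Lemma 3. By Lemma 8, we may also assume that $\mathbf c'$ is regular and satisfies Theorem 3. Put $\rho=\eta R\le n$.

*Nonexpansiveness.* In the box $\|p\|_\infty\le\rho+2L^4$, only arcs shorter than $2\rho+4L^4$ can be violated. By Lemma 3, at most $\Delta$ such arcs meet any vertex.

Let $f$ be the difference of two potentials in the box. On an arc $e=(w,w')$, their values of $y_e$ differ by $\chi_e(f_{w'}-f_w)/\eta$, where $\chi_e\in[0,1]$ and $\chi_e=0$ on the longer arcs. So the difference of two trajectories obeys
$$df/ds=-\mathcal Lf/\eta\qquad\text{or}\qquad f^+=(I-\beta\mathcal L)f,$$
where $\mathcal L$ is the graph Laplacian with weights $\chi_e$. Since $\beta\Delta\le1$, the matrix $I-\beta\mathcal L$ is doubly stochastic. In both cases, $\|f\|_1$ and $\|f\|_\infty$ do not increase. Comparison with the equilibrium $\overline p$ shows that a trajectory with $\|p(0)\|_\infty\le\rho$ stays in the box.

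*Upper bound.* Let $p^*$ be the point of $\mathcal Z$ nearest to $p$, and put $f=p-p^*$. On a violated arc, $f_{w'}-f_w\ge\nu_e$. Hence
$$\langle f,\mathbf By\rangle\le-\sum_ey_e\nu_e=-\Psi_\eta,\qquad\|\mathbf By\|_2^2\le2\Delta\|y\|_2^2\le2\Delta\Psi_\eta/\eta.$$
By (11), $D^2$ decreases at rate at least $2\Psi_\eta$ in continuous time. In each discrete step it decreases by at least $2\beta\eta(1-\beta\Delta)\Psi_\eta\ge\beta\eta\Psi_\eta/10$.

Since $\Psi_\eta\gtrsim\Psi_{1/n}$, Theorem 2 gives $\Psi_\eta\gtrsim D^2/(\sqrt n+\rho)$. Initially $D\le n^2$. So $D\le1$ after scaled time $\lesssim\sqrt n+\rho$.

Next, Lemma 1 with $H\lesssim\sqrt n$ gives
$$\Psi_\eta\gtrsim\min\{D/\sqrt n,\ D^2/(n^{3/2}\eta)\}.$$
Thus $D$ falls at speed $\gtrsim n^{-1/2}$ until $D\le n\eta$. After that it decays exponentially, at rate $\gtrsim1/(n^{3/2}\eta)\gtrsim n^{-1/2}$. A further scaled time $\lesssim\sqrt n$ therefore gives $D\le\eta/4$. From then on, $y_e\le\sqrt2D/\eta<1/2$ on every arc. As $(\sqrt n+\rho)/\eta=\theta$, this proves 1).

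*Lower bound.* Start from the potential $p^0$ of Theorem 3, which is allowed because $\rho\ge L^5$. Only one arc is violated, so initially $\|\mathbf By\|_1\le2$. Comparing the trajectory with its own time shifts shows that this speed never increases. Hence $\|p(s)-p^0\|_1\le2s$.

For $s\le Jh/4$, one of the $J$ pairs therefore still has $p_b-p_a-d(a,b)\ge h/2$. Its geodesic has $\lesssim\sqrt n$ arcs, so one of them has $\nu_e\gtrsim\omega/n$, with a constant independent of $\omega$. For a large enough exponent in $\omega$, this exceeds $\eta$. Then $y_e=1$ and the rounded output is wrong. With $\omega$ now fixed, $Jh\gtrsim\sqrt n$. This gives the term $1/(q\sqrt n)$.

For the term $R$, start from $u_i=v_j=-R$. No state rises faster than $1/\tau$, or by more than $\beta$ per step. So all outputs vanish up to time $\tau R$, or step $R/\beta$. The slower of the two initial states proves 2). ∎

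*Corollary 1:* Let $R=L^5/(nq)$, and consider the worst initial state with $\|\mathbf z(0)\|_\infty\le R$. For $q=1/(n^2L)$, with probability $1-o(1)$ the network is exact and, up to powers of $L$:

1) network (1) settles in time $\tau n^{3/2}$;
2) network (2) settles in $n^{5/2}$ steps if $\beta=0.95/n$, and in $n^{3/2}$ steps if $\beta=L^{-6}$.

For every preset $q$, the probability that $q<q^*$ and (1) settles in time less than $L^{-C'}\tau n^{3/2}$ tends to zero, where $C'$ is an absolute constant.

*Proof:* Combine Theorem 4 with the two estimates of $q^*$ in Lemma 8. For this $R$, we have $\Delta\le8L^5+17L^4$, so both step sizes are admissible. ∎

### C. Comparison With Existing Bounds

Lemma 1 with the trivial value $H=2n$ is the standard error bound of Hoffman type for this problem. For the initial states of Corollary 1, the size of the dual variables [10] gives $D(p(0))\lesssim\sqrt n$. Used in the proof above, these two facts yield a scaled time $\lesssim n$, that is, $t\lesssim\tau/q$. Table I compares the resulting bounds.

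TABLE I
Bounds for $q=1/(n^2L)$ and $R=L^5/(nq)$, up to Powers of $L$

| Analysis | Time of (1) | Steps of (2), $\beta=0.95/n$ | Matching lower bound |
|---|---|---|---|
| Lyapunov argument [3] | No rate | No rate | No |
| Standard error bound | $\tau n^2$ | $n^3$ | No |
| Theorem 4 | $\tau n^{3/2}$ | $n^{5/2}$ | Yes |

Theorem 4 agrees qualitatively with three observations in [3]: the time grows as $q$ shrinks, it falls with $n$ at fixed $q$, and the step size bound $1/n$ is conservative. Our logarithmic factors are too large to predict the numerical values reported there for $n\le80$.

## VI. Conclusion

In this paper, we determined the worst-start settling time of both versions of the IDNN for uniform random costs and a preset $q<q^*$, up to logarithmic factors. For initial states about as large as the equilibria, the continuous-time network takes time $\tau/(q\sqrt n)$. It thus speeds up with $n$ at fixed $q$, but exactness forces $q$ to shrink, and the best attainable order is $\tau n^{3/2}$. For the same initial states, the discrete-time network tolerates a step size nearly $n$ times the published bound.

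The analysis has two main limitations. The slow initial state is built from the costs, so for the zero state or a random state only the upper bound is proved, and the true exponent may be smaller. The range $q>q^*$, where the limiting output is fractional but may still round correctly, is not covered.
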